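# Dimension-Free Active Learning of Causal Models Without Faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the essential graph of a causal DAG is known, a number of intervention experiments logarithmic in its clique number identifies the DAG. Obtaining that graph requires faithfulness, and existing designs that avoid faithfulness use more experiments as the number $p$ of variables grows. We present an active learning strategy that assumes no faithfulness and whose number of experiments does not depend on $p$. For Gaussian models with well-conditioned interventional distributions, however dense the graph, $O(\log(1/\varepsilon))$ experiments give the direct and total causal effects of every variable to Euclidean accuracy $\varepsilon$. This rate is optimal. The strategy runs in polynomial time and tolerates estimation errors; if the nonzero coefficients are bounded away from zero, it recovers the DAG from a constant number of experiments and $O(\log p)$ samples. For arbitrary models with a positive density and Markov blankets of size at most $m$, it identifies the model with at most $m$ experiments. We show that $m/3$ experiments are necessary, and that with finite samples they are necessary even for faithful models with clique number at most three.

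**Keywords:** Active learning, causal inference, interventions, faithfulness, structural equation model

## 1 Introduction

A causal model describes how each variable of a system is generated from its direct causes, which form a directed acyclic graph (DAG). Passive observation does not determine such a model, since every ordering of the variables gives a model that reproduces the observed distribution. Experiments in which some variables are randomized can remove the ambiguity. Each new experimental condition is costly, so one wants to know how many are needed.

Hauser and Bühlmann (2014) proved the conjecture of Eberhardt (2008) that the answer is $\lceil\log_2\omega\rceil$, where $\omega$ is the size of the largest undirected clique of the essential graph. This number does not depend on the number $p$ of variables. It does presuppose a correct essential graph, and hence *faithfulness*: no dependence may vanish through cancellation. With finite samples, approximate cancellations must be excluded too (Kalisch and Bühlmann, 2007), which rules out a large part of the parameter space (Uhler et al., 2013). Hauser and Bühlmann observed in simulations that estimation errors can leave their strategies at a wrong DAG with no further experiment to propose.

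We show that independence of $p$ survives without faithfulness. Our strategy maintains a partition of the variables into cells, and each experiment cuts at least half of the interaction that each variable visibly has with its own cell. Cancellation can hide interactions, which may then surface in later steps. An interaction of a variable surfaces, however, only when one of its children leaves the cell, and each child leaves only once. This argument gives three bounds:

* $O(\log(1/\varepsilon))$ experiments for accuracy $\varepsilon$ in well-conditioned Gaussian models, dense or sparse, also in the presence of estimation errors (Theorem 1);
* $m$ experiments for exact identification of any model with positive density and Markov blankets of size at most $m$ (Theorem 2);
* $O(1/\varepsilon)$ experiments for accuracy $\varepsilon$ in dense discrete models of bounded interaction strength (Theorem 3).

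The first two are optimal up to constant factors (Theorem 4).

Most work on intervention design starts from the essential graph (Shanmugam et al., 2015; Choo et al., 2022). For general faithful models, about $\log_2 p$ experiments are needed (Eberhardt et al., 2005), or $\Theta(\log\log p)$ with randomization (Hu et al., 2014). The closest results without faithfulness are those of Hyttinen et al. (2012, 2013), who identify linear models by separating every pair of variables, which takes $\Theta(\log p)$ experiments. Hütter and Rigollet (2020) derive finite-sample rates for these designs. Their models allow feedback, and then $\log p$ cannot be avoided (Section 4.4). Acharya et al. (2018) learn discrete models on a known graph from $O(\log p)$ interventions. Mazaheri et al. (2026) tolerate cancellations nonparametrically, using $O(p^2)$ interventions. A constant number of environments can suffice under restrictions on functions and noise (Peters et al., 2011), or with soft interventions (Eberhardt and Scheines, 2007). We use the perfect interventions of Hauser and Bühlmann, and impose no restriction that would make the DAG identifiable from observations.

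Section 2 defines the models and the learning problem, and Section 3 collects two graph theoretic tools. Section 4 presents the strategy, its guarantees and the lower bounds. All proofs are in the appendix.

## 2 Model

### 2.1 Causal Calculus

Let $V=[p]$. For each $i\in V$, let $\mu_i$ be the distribution from which $X_i$ is drawn when we intervene on it. Densities are taken with respect to $\mu=\bigotimes_i\mu_i$, and functions that agree almost everywhere are identified. A function is **free of** $x_j$ if it does not depend on $x_j$.

A **causal model** is a tuple of positive functions $f_1,\dots,f_p$, the **mechanisms**, with $\int f_i\,d\mu_i=1$. Its graph $D$ has an arrow $j\to i$ whenever $j\ne i$ and $f_i$ is not free of $x_j$. We require $D$ to be acyclic. Thus $f_i$ is the conditional density of $X_i$ given its parents. Following Tian and Pearl (2002), we write
$$Q_A:=\prod_{i\in A}f_i\qquad(A\subseteq V).$$
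An **experiment** with **target** $I\subseteq V$ draws the variables in $I$ independently from their distributions $\mu_i$. The resulting density is $Q_{V\setminus I}$. The observational density is $Q_V$.

### 2.2 Gaussian Models

In a **Gaussian model**, $\mu_i=\mathcal N(0,1)$ and
$$X_i=\sum_jB_{ij}X_j+\sigma_iZ_i,$$
with independent standard normal $Z_i$. Both $B$ and $\sigma$ are unknown. Row $a$ of $B$ lists the direct effects on $X_a$, and column $a$ of $(\mathrm{Id}-B)^{-1}$ lists the total effects of $X_a$.

Let $e_a$ be the $a$th unit vector and $P_A$ the coordinate projection onto $A$. We write $\|\cdot\|$ for the Euclidean and the operator norm, and $M[A,C]$ for a submatrix. Put
$$L:=\operatorname{diag}(\sigma)^{-1}(\mathrm{Id}-B),\qquad K_A:=L^\top P_AL .$$
The precision matrix under the target $I$ is $\Theta_I=K_{V\setminus I}+P_I$.

**Definition 1.** A Gaussian model is **$\kappa$-stable** if, for every $I\subseteq V$, the eigenvalues of $\Theta_I$ lie in $[1/\kappa,\kappa]$.

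Stability says that no intervention makes the system explode or degenerate. It permits complete graphs and exact cancellations. For example, if $\|B\|\le\rho<1$ and all $\sigma_i\in[1/\lambda,\lambda]$, the model is stable with $\kappa=\lambda^2/(1-\rho)^2$. A bound of this kind on $\|B\|$ is also assumed by Hütter and Rigollet (2020).

### 2.3 Active Learning

A strategy first receives observational data, which is not counted as an experiment. It then chooses targets $I_1,I_2,\dots$, each in the light of all earlier data. In the **oracle case** it sees each distribution exactly. In the **sample case** it sees $n$ fresh independent samples from each. It is told nothing about the skeleton or the essential graph.

After $t$ experiments, the **cells** are the nonempty sets
$$J_1\cap\dots\cap J_t,\qquad J_j\in\{I_j,\,V\setminus I_j\}.$$
They partition $V$. We write $A_t(a)$ for the cell containing $a$, so that $A_0(a)=V$.

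## 3 Graph Theoretic Background

The **moral graph** of a DAG joins two vertices if they are adjacent or have a common child. The neighbors of a vertex in this graph form its **Markov blanket**. The subgraph of $D$ induced by $A$ is denoted by $D[A]$.

Two vertices $a\neq b$ **interact** in a positive function $g$ unless $g=g_1g_2$ for positive functions with $g_1$ free of $x_a$ and $g_2$ free of $x_b$. The functions in which $a$ and $b$ do not interact are closed under products and quotients. Let $G_A$ be the graph on $A$ joining the pairs that interact in $Q_A$. In a Gaussian model these are the pairs with $K_A[a,b]\ne0$.

**Lemma 1.** *For every $A\subseteq V$:*

(i) *$G_A$ is a subgraph of the moral graph of $D[A]$;*

(ii) *every arrow of $D[A]$ whose ends have no common child in $A$ is an edge of $G_A$;*

(iii) *every vertex that is not isolated in $D[A]$ is an end of such an arrow.*

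Part (i) is standard; see Loh and Bühlmann (2014) for the linear case. That cancellation cannot affect the arrows into a sink is used, for instance, by Ghoshal and Honorio (2018).

Let $w_{ab}=w_{ba}\ge0$ be weights on pairs of distinct vertices, with total $W$, and let $\tau\geq0$. A set $I$ is **$\tau$-halving** if, for every $a$,
$$\sum_{b\neq a:\ |I\cap\{a,b\}|\ne1}w_{ab}\ \le\ \frac12\sum_{b\neq a}w_{ab}+\tau .$$
Such sets come from the classical local maximum cut argument (cf. Lovász, 1966).

**Lemma 2.** *A $0$-halving set exists. Moving one vertex at a time finds a $\tau$-halving set within $W/(2\tau)$ moves if $\tau>0$, and a $0$-halving set within $W$ moves if all weights are $0$ or $1$.*

## 4 Dimension-Free Intervention Targets

Observing $Q_A$ directly would take one experiment per cell. The following consequence of arc reversal (Shachter, 1986) shows that these extra experiments are unnecessary.

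**Lemma 3.** *If two causal models have the same distributions under the targets $\emptyset,I_1,\dots,I_t$, then they have the same function $Q_A$ for every cell $A$.*

Hence $Q_A$ can be read off from any model that reproduces the data. Our strategy uses these functions to choose the next target. Its versions differ in the weights and in the stopping rule.

> **Algorithm 1: Halve.** For $t=1,2,\dots$:
>
> 1. For each current cell $A$, compute weights $w_{ab}$ for distinct $a,b\in A$ from $Q_A$, or from an estimate of it. Give weight $0$ to pairs in different cells.
> 2. Find a $\tau$-halving set $I_t$.
> 3. Perform the experiment with target $I_t$.

### 4.1 Gaussian Models

For Gaussian models, Lemma 3 has an explicit form. We have $K_{V\setminus I}=\Theta_I-P_I$ and $K_I=\Theta_\emptyset-K_{V\setminus I}$. Since $\Theta_\emptyset=L^\top L$,
$$K_{J_1\cap\dots\cap J_t}=K_{J_1}\Theta_\emptyset^{-1}K_{J_2}\cdots\Theta_\emptyset^{-1}K_{J_t}. \tag{1}$$
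Given estimates $\hat\Theta_I$, define $\hat K_A$ by inserting them into these formulas and taking the symmetric part of the result. Before the first experiment, $\hat K_V$ is the symmetric part of $\hat\Theta_\emptyset$. The error grows only linearly in the number of experiments.

**Lemma 4.** *Let the model be $\kappa$-stable, let $T\geq1$ and $4T\kappa\zeta\le1$, and suppose that all estimates satisfy $\|\hat\Theta_I-\Theta_I\|\le\zeta$. Then every cell $A$ arising from at most $T$ experiments satisfies $\|\hat K_A-K_A\|\le8T\kappa^2\zeta$.*

We can now state the main result.

**Theorem 1.** *Consider a $\kappa$-stable Gaussian model on any number of variables. For $0<\varepsilon\le1$, put*
$$T=\left\lceil56\kappa^2\ln\frac{9\kappa^3}{\varepsilon}\right\rceil,\qquad\zeta=\frac{\varepsilon}{1100\,T\kappa^5},\qquad\delta=8T\kappa^2\zeta .$$
*Run $T$ steps of Halve with weights $\hat K_A[a,b]^2$ and $\tau=\delta^2$, and suppose that $\|\hat\Theta_I-\Theta_I\|\le\zeta$ for $I=\emptyset,I_1,\dots,I_T$. Then for every $a\in V$, the vector $z=\hat K_{A_T(a)}e_a$ satisfies*
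$$\big\|(e_a-z/z_a)-B^\top e_a\big\|\le\varepsilon,\qquad\big\|\hat\Theta_\emptyset^{-1}z-(\mathrm{Id}-B)^{-1}e_a\big\|\le\varepsilon,\qquad|z_a-\sigma_a^{-2}|\le\varepsilon .$$
*The number of arithmetic operations is polynomial in $p$, $\kappa$ and $1/\varepsilon$.*

The estimation errors may be arbitrary within the tolerance $\zeta$, which does not depend on $p$. Standard estimators therefore give guarantees in the sample case. Below, $C$ denotes an absolute constant and $0<\alpha<1$.

**Corollary 1.** *Consider a $\kappa$-stable Gaussian model. Each of the following is achieved in polynomial time with probability at least $1-\alpha$.*

(i) *The conclusion of Theorem 1 holds with $n\ge(2\kappa/\varepsilon)^C\,(p+\ln(1/\alpha))$ samples per distribution.*

(ii) *If all nonzero entries of $B$ have absolute value at least $\beta\in(0,1]$, then $D$ is recovered exactly from $O(\kappa^2\log(2\kappa/\beta))$ experiments with $n\ge(2\kappa/\beta)^C\ln(2p/\alpha)$.*

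### 4.2 Nonparametric Models

We return to general models, in the oracle case. Let $m$ be the maximum size of a Markov blanket, and let $\Delta$ be the maximum degree of $D$. Call $b$ a **hidden neighbor** of $a$ in $A$ if the two are adjacent in the moral graph of $D[A]$ but not in $G_A$. Let $h\le m$ be the maximum number of hidden neighbors, over all $A$ and $a\in A$. It measures how much cancellation the model contains.

**Theorem 2.** *Run Halve with $\tau=0$, giving weight $1$ to the edges of the graphs $G_A$ and weight $0$ to all other pairs. Stop when all weights vanish. For every causal model, this happens after at most*
$$h+\lceil\log_2(m-h+1)\rceil\ \le\ m$$
*experiments, and then $f_a=\int Q_A\,d\mu_{A\setminus\{a\}}$ for every cell $A$ and every $a\in A$. If $\Delta\geq1$, the number of experiments is also at most $\lceil\log_2(\Delta^2+1)\rceil+\Delta\lceil\log_2\Delta\rceil$.*

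The strategy does not need to know $m$, $h$ or $\Delta$. For $h=0$ the bound is $\lceil\log_2(m+1)\rceil$, which is exactly the bound of Hauser and Bühlmann for a complete DAG with Markov blankets of size $m$. Each hidden neighbor costs at most one more experiment.

For dense graphs there is an approximate version. Suppose that the state spaces are finite and each $\mu_i$ has full support. The **strength** of the interaction of $a$ and $b$ in $g$ is the largest absolute log odds ratio,
$$\gamma_{ab}(g):=\max\left|\ln\frac{g(x)\,g(x^{ab})}{g(x^a)\,g(x^b)}\right| .$$
Here $x^a$ and $x^b$ arise from $x$ by changing coordinate $a$ or $b$, and $x^{ab}$ arises by making both changes. Put
$$\Lambda:=\max_a\sum_{k\in V}\sum_{b\ne a}\gamma_{ab}(f_k).$$
For example, consider a logistic network on $\{0,1\}^p$ whose weight matrix has absolute row and column sums at most $\lambda$. It has $\Lambda\le2\lambda+\lambda^2/4$, whatever its degrees.

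**Theorem 3.** *Run $T$ steps of Halve with weights $\gamma_{ab}(Q_A)$ and $\tau=0$. For each $a$, choose $A$ among $A_0(a),\dots,A_T(a)$ to minimize $\sum_{b\in A\setminus\{a\}}\gamma_{ab}(Q_A)$, and put $\hat f_a=Q_A/\int Q_A\,d\mu_a$. Then*
$$\max_a\max_x\left|\ln\frac{\hat f_a(x)}{f_a(x)}\right|\le\frac{4\Lambda}{T+1}.$$

### 4.3 Lower Bounds

A **batch** is a set of targets that are chosen before the outcome of any of them is seen.

**Theorem 4.** *Fix $\alpha,\varepsilon\in(0,1)$ and integers $m,\ell\ge1$. In each case below there are a number $p$ and a random Gaussian model on $p$ variables, taking finitely many values, such that every randomized oracle strategy of the stated kind outputs $D$ with probability at most $\alpha$.*

(i) *The model is $4$-stable and its nonzero coefficients exceed $2\varepsilon$. The strategy uses fewer than $\log_2(1/(12\varepsilon))$ experiments.*

(ii) *The model has Markov blankets of size at most $m$ and $h=0$. The strategy uses fewer than $\lfloor\log_2(m+1)\rfloor$ experiments.*

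(iii) *The model has Markov blankets of size at most $m$ and in-degrees at most $2$. The strategy uses fewer than $m/3$ batches, each with at most $\ell$ targets.*

In case (i), an estimate of $B$ with error at most $\varepsilon$ would reveal $D$. So for fixed $\kappa\ge4$, the numbers of experiments in Theorem 1 and Corollary 1 have the optimal order. Case (ii), together with case (iii) applied with $h$ in place of $m$, shows that the worst-case number of experiments under bounds $m$ and $h\le m$ is
$$\Theta\big(h+\log(m+1)\big).$$

The order $m$ also governs the sample case, where assuming faithfulness does not help.

**Corollary 2.**

(i) *Under the assumptions of Corollary 1(ii), and with a sample size of the same form, at most $m$ experiments recover $D$ with probability at least $1-\alpha$.*

(ii) *For all $m\geq1$ and $\alpha\in(0,1)$ there is a $p$ with the following property. For every sample size $n$ there is a random faithful Gaussian model on $p$ variables, with Markov blankets of size at most $m$ and clique number at most $3$, on which every strategy using fewer than $m/3$ experiments outputs $D$ with probability at most $\alpha$.*

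For the models in (ii), two experiments would suffice if the essential graph were given. No finite sample size makes that bound hold uniformly once the graph has to be learned.

### 4.4 Discussion

The $\lceil\log_2\omega\rceil$ targets of Hauser and Bühlmann can be chosen in one batch. Without faithfulness, adaptivity becomes essential. By Theorem 4(iii), any strategy whose number of experiments depends only on $m$ must use at least $m/3$ batches.

Theorem 1 is related to matrix paving (Marcus et al., 2015), where one partitions the indices of a given matrix so that the diagonal blocks are nearly diagonal. We need this only column by column, but the matrix $L$ is unknown and is seen only through the matrices $K_A$.

Neither feedback nor hidden variables can be admitted. Consider the two models
$$X_1=\rho X_2+\sqrt{1+\rho^2}\,Z_1,\quad X_2=-\rho X_1+\sqrt{1+\rho^2}\,Z_2$$
and
$$X_1=(Z_0+Z_1)/\sqrt2,\quad X_2=(X_1-\sqrt2Z_0+Z_2)/\sqrt2 .$$
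In both, $X_1$ and $X_2$ are independent standard normal unless exactly one of them is in the target. Certifying even the empty graph then requires separating all pairs, which takes $\lceil\log_2p\rceil$ experiments.

The constants in Theorem 1 are large and have not been optimized. We do not know whether the factor $\kappa^2$ can be replaced by one that is logarithmic in $\kappa$. We also leave open whether the rate in Theorem 3 and the factor $\log\Delta$ in Theorem 2 can be improved. Theorems 2 and 3 concern the oracle case, and throughout the paper targets may have any size.

## 5 Conclusion

The number of experiments needed to learn a causal model can be bounded independently of the number of variables, without faithfulness and without a known essential graph. One strategy achieves this for sparse nonparametric models, for dense discrete models of bounded interaction strength, and for stable Gaussian models, where it also tolerates estimation errors. For Markov blankets of size $m$, cancellations raise the worst-case number of experiments from order $\log m$ to order $m$, and they force the experiments to be chosen sequentially.

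## Appendix A. Proofs

**Proof of Lemma 1.** (i) If $a$ and $b$ are not adjacent in the moral graph of $D[A]$, every $f_k$ with $k\in A$ is free of $x_a$ or of $x_b$.

(ii) Let $a\to b$ be such an arrow. Every factor of $Q_A$ other than $f_b$ is free of $x_a$ or of $x_b$. If $a$ and $b$ did not interact in $Q_A$, we would therefore have $f_b=g_1g_2$ with $g_1$ free of $x_a$ and $g_2$ free of $x_b$. Integration over $x_b$ gives $g_2\int g_1\,d\mu_b=1$. So $g_2$, and hence $f_b$, would be free of $x_a$, contradicting $a\to b$.

(iii) If $a$ has children in $A$, take the arrow to the last of them in a topological ordering. Otherwise take any arrow of $D[A]$ into $a$. ∎

**Proof of Lemma 2.** If a vertex violates the halving condition, moving it to the other side raises the weight of the cut by more than $2\tau$. For integer weights the gain is at least $1$. The weight of a cut never exceeds $W$, and a maximum cut is $0$-halving. ∎

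The next proof transforms one model into the other by reversals, in the spirit of Chickering (1995).

**Proof of Lemma 3.** We first note that if $a\notin J$ and $Q_J$ is free of $x_a$, then so is every $f_k$ with $k\in J$. Indeed, let $k$ be the last vertex of $J$ in a topological ordering. Then $Q_{J\setminus\{k\}}=\int Q_J\,d\mu_k$ and $f_k=Q_J/Q_{J\setminus\{k\}}$ are free of $x_a$, and the argument can be repeated.

We use induction on $p$, the case $p=1$ being trivial. Mark the second model with primes. By assumption and division, $Q_J=Q'_J$ whenever $J$ is $V$, a target, or the complement of a target.

Let $a$ be a sink of $D$. If $b$ lies outside the cell of $a$, one of these sets $J$ contains $b$ but not $a$. Then $Q'_J=Q_J$ is free of $x_a$, and so is $f'_b$. Thus all children of $a$ in $D'$ lie in the cell of $a$.

Suppose that $a$ has a child in $D'$, and let $b$ be its first child in a topological ordering of $D'$. Moving $a$ to the position just before $b$ keeps the ordering topological. Replace $f'_b$ and $f'_a$ by
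$$f''_b=\int f'_af'_b\,d\mu_a,\qquad f''_a=f'_af'_b/f''_b .$$
These functions are positive and normalized. The new model is acyclic, as the ordering with $a$ and $b$ exchanged shows. The product $f'_af'_b$ is unchanged, so $Q'_A$ is unchanged for every cell $A$, while $a$ has lost one child.

Repeating this step, we may assume that $a$ is also a sink of $D'$. Then $f_a=Q_V/\int Q_V\,d\mu_a=f'_a$. Deleting $a$ from both models and all targets preserves the hypothesis, and induction completes the proof. ∎

We record what stability gives. Taking $I=\emptyset$ shows that $\|L\|\le\sqrt\kappa$ and $\|L^{-1}\|\le\sqrt\kappa$. For $y$ supported on a set $F$, we have $\|P_FLy\|^2=y^\top\Theta_{V\setminus F}\,y\ge\|y\|^2/\kappa$. Hence
$$\text{all singular values of }L[F,F]\text{ are at least }\kappa^{-1/2}. \tag{2}$$
In particular $L_{aa}^2=\sigma_a^{-2}\in[1/\kappa,\kappa]$.

**Proof of Lemma 4.** The claim is clear before the first experiment. If $J$ is a target or its complement, the estimate of $K_J$ has error at most $2\zeta$. It therefore equals $L^\top(P_J+E_J)L$ with $\|E_J\|\le2\kappa\zeta$. Likewise $\hat\Theta_\emptyset=L^\top(\mathrm{Id}+E)L$ with $\|E\|\le\kappa\zeta\le1/4$, so that
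$$\hat\Theta_\emptyset^{-1}=L^{-1}(\mathrm{Id}+E')L^{-\top},\qquad\|E'\|\le2\kappa\zeta. \tag{3}$$
When these expressions are inserted in (1), all inner factors $L$ and $L^\top$ cancel. Between the outer factors remains a product of fewer than $2T$ matrices, each within $2\kappa\zeta$ of a coordinate projection. The error is thus at most
$$\kappa\big((1+2\kappa\zeta)^{2T}-1\big)\le\kappa\big(e^{4T\kappa\zeta}-1\big)\le8T\kappa^2\zeta .$$
Taking the symmetric part does not increase it. ∎

**Proof of Theorem 1.** By Lemma 4, every $\hat K_A$ that is used has error at most $\delta$, and $\delta\le\varepsilon/(136\kappa^3)$. Fix $a$, write $A_t=A_t(a)$, and define
$$v_t:=\|P_{A_t\setminus\{a\}}K_{A_t}e_a\|,\qquad c_t:=\|P_{A_t\setminus\{a\}}Le_a\| .$$
So $v_t$ measures the visible interaction of $a$ with its cell, and $c_t$ measures its true effect on its children in that cell. We prove two inequalities between these quantities.

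*The true effect is bounded by the visible interaction.* Let $F$ consist of the vertices of $A_t$ that follow $a$ in a topological ordering of $D$. The entry $L_{kb}$ vanishes unless $k=b$ or $b\to k$. Hence $c_t=\|L[F,a]\|$ and $K_{A_t}[F,a]=L[F,F]^\top L[F,a]$. By (2),
$$c_t\le\sqrt\kappa\,v_t. \tag{4}$$

*New interaction is bounded by the effect on departing children.* The halving condition at $a$ gives
$$\|P_{A_{t+1}\setminus\{a\}}\hat K_{A_t}e_a\|\le\|P_{A_t\setminus\{a\}}\hat K_{A_t}e_a\|/\sqrt2+\delta ,$$
and therefore $\|P_{A_{t+1}\setminus\{a\}}K_{A_t}e_a\|\le v_t/\sqrt2+3\delta$. Moreover,
$$K_{A_{t+1}}e_a=K_{A_t}e_a-L^\top P_{A_t\setminus A_{t+1}}Le_a,\qquad\|P_{A_t\setminus A_{t+1}}Le_a\|^2=c_t^2-c_{t+1}^2 .$$
It follows that
$$v_{t+1}\le v_t/\sqrt2+3\delta+\sqrt{\kappa\,(c_t^2-c_{t+1}^2)}. \tag{5}$$

*A potential.* Put $\Phi_t=v_t^2+6\kappa c_t^2$. Squaring (5) and using $(x_1+x_2+x_3)^2\le\frac32x_1^2+6x_2^2+6x_3^2$, we obtain
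$$\Phi_{t+1}\le\Phi_t-v_t^2/4+54\delta^2 .$$
By (4), $\Phi_t\le7\kappa^2v_t^2$. Hence
$$\Phi_{t+1}\le\Big(1-\frac1{28\kappa^2}\Big)\Phi_t+54\delta^2 .$$
Since $v_0\le\kappa$ and $c_0\le\sqrt\kappa$, we have $\Phi_0\le7\kappa^2$, and so
$$6\kappa c_T^2\le\Phi_T\le7\kappa^2e^{-T/(28\kappa^2)}+1512\,\kappa^2\delta^2 .$$
The choice of $T$ now gives
$$\sqrt\kappa\,c_T\le1.1\,\kappa\, e^{-T/(56\kappa^2)}+16\kappa\delta\le\frac{\varepsilon}{8\kappa^2}+16\kappa\delta .$$

*Reading off the effects.* Let $y=e_a-B^\top e_a$. Then $L^\top e_a=y/\sigma_a$, so $\|y\|\le\kappa$ and $\|\sigma_a^{-2}y\|\le\kappa$. Since
$$K_{A_T}e_a=\sigma_a^{-2}y+L^\top P_{A_T\setminus\{a\}}Le_a,$$
we have
$$z=\sigma_a^{-2}y+u,\qquad\|u\|\le\sqrt\kappa\,c_T+\delta\le\frac{\varepsilon}{4\kappa^2}. \tag{6}$$
As $y_a=1$, this proves the third bound and shows that $z_a\ge1/(2\kappa)$. The first bound follows from
$$\|z/z_a-y\|=\|u-u_ay\|/z_a\le2\kappa(1+\kappa)\|u\|\le\varepsilon .$$
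For the second, note that $\Theta_\emptyset^{-1}\sigma_a^{-2}y=(\mathrm{Id}-B)^{-1}e_a$. By (3), $\|\hat\Theta_\emptyset^{-1}-\Theta_\emptyset^{-1}\|\le2\kappa^2\zeta\le\kappa$. The error is therefore at most $2\kappa\|u\|+2\kappa^3\zeta\le\varepsilon$.

Finally, each step involves at most $p$ cells, and the total weight is at most $p(\kappa+\delta)^2$. Lemma 2 gives the bound on the running time. ∎

**Proof of Corollary 1.** Let $S$ be the empirical second moment matrix of $n$ samples from $\mathcal N(0,\Sigma)$, where $\Sigma=\Theta_I^{-1}$. We use two standard inequalities (Vershynin, 2018, Theorems 4.6.1 and 2.8.1). There is an absolute constant $C_0$ such that, for $\eta,\alpha'\in(0,1/2]$, each of the following holds with probability at least $1-\alpha'$:

* $\|\Sigma^{-1/2}S\Sigma^{-1/2}-\mathrm{Id}\|\le\eta$, if $n\ge C_0\eta^{-2}(p+\ln(1/\alpha'))$;
* $\max_{i,j}|S_{ij}-\Sigma_{ij}|\le\eta$, if $n\ge C_0\kappa^2\eta^{-2}\ln(p/\alpha')$.

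The samples are fresh, so we may apply these inequalities conditionally on the past. We take $\alpha'=\alpha/(T+1)$ and use a union bound. It remains to construct estimates with error at most $\zeta$.

(i) The first inequality gives $\|S^{-1}-\Theta_I\|\le2\kappa\eta$. Take $\eta=\zeta/(2\kappa)$.

(ii) We apply Theorem 1 with $\varepsilon=\beta/3$ and keep the coefficients whose estimates exceed $\beta/2$ in absolute value. The rows and columns of $B$ have norm at most $\kappa$, since $|B_{ij}|=\sigma_i|L_{ij}|$ for $i\ne j$. So all in- and out-degrees are at most $d=\lfloor\kappa^2/\beta^2\rfloor$. Each row and column of $\Theta_I$ therefore has at most $s=(d+1)^2$ nonzero entries, and $\ell_1$-norm at most $R=\kappa\sqrt s$.

Following Cai et al. (2011), let $\theta_j$ minimize $\|\theta\|_1$ subject to $\|S\theta-e_j\|_\infty\le R\eta$. Under the second inequality, $\Theta_Ie_j$ is feasible. Hence $\|\theta_j\|_1\le R$ and $\|\Sigma\theta_j-e_j\|_\infty\le2R\eta$. Multiplying by $\Theta_I$ gives $\|\theta_j-\Theta_Ie_j\|_\infty\le2R^2\eta$.

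Form $\hat\Theta_I$ from the columns $\theta_j$ and set to zero all entries of absolute value at most $2R^2\eta$. The error matrix vanishes outside the support of $\Theta_I$, and its entries have absolute value at most $4R^2\eta$. Its operator norm is thus at most $4sR^2\eta$. Take $\eta=\zeta/(4\kappa^2s^2)$. ∎

**Proof of Theorem 2.** Fix $a$ and write $A_t=A_t(a)$. Let $g_t$ be the degree of $a$ in $G_{A_t}$, and $m_t$ its degree in the moral graph of $D[A_t]$. By Lemma 1, $g_t=0$ exactly when $a$ is isolated in $D[A_t]$, and this persists in later steps.

Passing to a smaller cell creates no moral edges, and the next target separates $a$ from at least $\lceil g_t/2\rceil$ of its moral neighbors. Thus
$$m_{t+1}\le m_t-\lceil g_t/2\rceil .$$
While $m_t>h$, the inequality $g_t\ge m_t-h$ gives $m_{t+1}-h\le\lfloor(m_t-h)/2\rfloor$. So $m_t\le h$ after $\lceil\log_2(m-h+1)\rceil$ steps. Whenever $m_t\ge1$ we have $g_t\ge1$, so $h$ further steps give $m_t=0$.

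When all weights vanish, no cell contains an arrow, by Lemma 1. The formula for $f_a$ follows by integrating out the other mechanisms of its cell.

For the last bound, let $n_t$ be the number of children of $a$ in $A_t\setminus A_{t+1}$. Suppose that $b$ is a neighbor of $a$ in $G_{A_{t+1}}$ but not in $G_{A_t}$. Then $a$ and $b$ interact in $Q_{A_t\setminus A_{t+1}}$, so $b$ is a parent of one of these children. Hence
$$g_{t+1}\le\lfloor g_t/2\rfloor+n_t(\Delta-1).$$
The binary length $\operatorname{len}(g)=\lceil\log_2(g+1)\rceil$ is monotone and subadditive. For $g_t\ge1$ we therefore get
$$\operatorname{len}(g_{t+1})\le\operatorname{len}(g_t)-1+n_t\lceil\log_2\Delta\rceil .$$
Summing over $t$, with $g_0\le m\le\Delta^2$ and $\sum_tn_t\le\Delta$, proves the bound. ∎

**Proof of Theorem 3.** Fix $a$, write $A_t=A_t(a)$, and put $v_t=\sum_{b\in A_t\setminus\{a\}}\gamma_{ab}(Q_{A_t})$. The strength $\gamma_{ab}(g)$ is a seminorm of $\ln g$. Hence $v_0\le\Lambda$, and the halving condition gives
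$$v_{t+1}\le\frac{v_t}2+\sum_{k\in A_t\setminus A_{t+1}}\ \sum_{b\ne a}\gamma_{ab}(f_k).$$
Each $k$ leaves the cell at most once. Summation therefore gives $\sum_{t=0}^Tv_t\le2\Lambda+\frac12\sum_{t=0}^Tv_t$. So the chosen cell $A$ has value $v\le4\Lambda/(T+1)$.

Fix two values of coordinate $a$, and consider the corresponding ratio
$$R(x)=\frac{Q_A(x)}{Q_A(x^a)}=\frac{\hat f_a(x)}{\hat f_a(x^a)} .$$
Changing the coordinates in $A\setminus\{a\}$, one at a time, changes $\ln R$ by at most $v$ in total.

Let $F$ consist of the vertices of $A$ after $a$ in a topological ordering. Then $\int Q_A\,d\mu_F$ is $f_a$ times a function free of $x_a$. So $f_a(x)/f_a(x^a)$ is a weighted average of $R$ over the values of $x_F$, and it lies within a factor $e^v$ of $R(x)$.

Thus $\ln(\hat f_a/f_a)$ varies by at most $v$ as $x_a$ varies. Both functions are densities in $x_a$, so this logarithm takes a value $\ge0$ and a value $\le0$. Its absolute value is therefore at most $v$. ∎

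The lower bounds keep a shrinking set of variables unsplit, as in Eberhardt et al. (2005). As in Hu et al. (2014), many disjoint copies are used against randomized strategies.

**Proof of Theorem 4.** *The general construction.* Suppose that the strategy has $r\ge0$ batches of at most $\ell$ targets. Fix a nondegenerate centered Gaussian distribution on $q=2^{r\ell+1}$ variables. Every ordering of $[q]$ defines a Gaussian model, whose mechanisms are the conditional densities given the predecessors.

Choose sets $[q]=S_0\supset S_1\supset\dots\supset S_r$, where $S_t$ is a uniformly random subset of $S_{t-1}$ of size $|S_{t-1}|/2^\ell$. Put the two elements of $S_r$ first, in random order. Follow them by the layers $S_{r-1}\setminus S_r,\dots,S_0\setminus S_1$. Each layer is ordered by a fixed rule depending only on the two sets that define it. The random model is the disjoint union of $N$ independent copies of this construction.

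In each copy, the mechanisms in $S_t$ multiply to the marginal density of $X_{S_t}$, and the other mechanisms are determined by $S_1,\dots,S_t$. So if a target contains all or none of $S_t$, the resulting distribution of that copy is determined by $S_1,\dots,S_t$.

Fix the random bits of the strategy. Call a copy *alive* after batch $t$ if, for every $j\le t$, no target of batch $j$ splits its set $S_j$. After batch $t$, disclose $S_1,\dots,S_t$ for the living copies and the whole ordering for the others. This information determines all outcomes so far. Whether a copy survives batch $t$ depends only on earlier disclosures and on its set $S_t$. Hence, given the disclosures, the remaining choices in the living copies are still independent and uniform.

Batch $t+1$ divides $S_t$ into at most $2^\ell$ parts, and one of them has at least $|S_{t+1}|$ elements. Each living copy therefore survives with conditional probability at least $2^{-q}$, independently of the others. So the final number of living copies stochastically dominates a binomial variable with parameters $N$ and $2^{-qr}$.

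In every living copy, the order of the first two vertices is an undisclosed fair coin. The probability of guessing all these orders is at most $(1-2^{-qr-1})^N$, which is at most $\alpha$ for large $N$. In both applications below the first two vertices are adjacent, so $D$ determines their order.

*Cases (i) and (ii).* Use the construction with $\ell=1$, the covariance matrix $\mathrm{Id}+\mathbf 1\mathbf 1^\top/(2q)$, and any rule for the layers. A vertex with $j$ predecessors has coefficient $1/(2q+j)$ on each of them, and error variance $1+1/(2q+j)$. So each copy is a complete DAG with coefficients in $(1/(3q),1/(2q))$.

The Frobenius norm of a copy bounds $\|B\|$ by $1/\sqrt8$, and $1\le\sigma_i^2\le5/4$. Every $\Theta_I$ therefore has eigenvalues between $\frac45(1-1/\sqrt8)^2$ and $(1+1/\sqrt8)^2$. Hence the model is $4$-stable.

If $a,b\in A$ lie in the same copy and $a$ precedes $b$, then
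$$K_A[a,b]=-\frac{B_{ba}}{\sigma_b^2}+\sum_{k\in A\text{ after }b}\frac{B_{ka}B_{kb}}{\sigma_k^2}\le-\frac1{3q}+\frac1{4q}<0 .$$
So $h=0$.

For (i), let $r$ be the largest integer below $\log_2(1/(12\varepsilon))$; there is nothing to prove if $r<0$. Then $1/(3q)>2\varepsilon$. For (ii), take $r=\lfloor\log_2(m+1)\rfloor-1$, so that the Markov blankets have size $q-1\le m$.

*Case (iii).* Let $r$ be the largest integer below $m/3$, so that $3r+1\le m$. Use the random walk $X_i=Z_1+\dots+Z_i$. In any ordering, let $i_-$ be the largest predecessor of $i$ below $i$, and $i_+$ the smallest predecessor above $i$. If both exist, the conditional mean of $X_i$ given its predecessors is
$$\frac{(i_+-i)X_{i_-}+(i-i_-)X_{i_+}}{i_+-i_-}.$$
If only one exists, it is $X_{i_-}$ or $(i/i_+)X_{i_+}$. So the parents of $i$ are exactly those of $i_-$ and $i_+$ that exist. When both exist, the earlier one is a parent of the later one. Hence in-degrees are at most $2$, and the moral graph equals the skeleton.

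The elements of $S_t$ cut the layer $S_{t-1}\setminus S_t$ into runs. List the runs from left to right. List each run as $u_1,u_2,\dots$ by taking alternately its smallest and its largest remaining element. Let $u_{-1}$ and $u_0$ be the elements of $S_t$ immediately to the left and to the right of the run, where these exist. Then the parents of $u_j$ are those of $u_{j-1}$ and $u_{j-2}$ that exist.

A vertex thus has at most $4$ neighbors when its own layer is complete. Each later layer adds at most $3$, namely one from the run on its right and two from the run on its left. The two vertices of $S_r$ start with one neighbor. All degrees are therefore at most $3r+1\le m$. ∎

**Proof of Corollary 2.** (i) With $s$ as in the proof of Corollary 1, we have $m\le s$. Use the estimator from that proof, and Lemma 4 with $T=s$, to make the error of every $\hat K_A$ at most $\delta=\beta/(12\kappa^2)$. Give weight $1$ to the pairs in a cell $A$ with $|\hat K_A[a,b]|>\beta/(2\kappa)$, and weight $0$ to all others.

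A pair that is not adjacent in the moral graph of $D[A]$ has $K_A[a,b]=0$. An arrow $a\to b$ of $D[A]$ whose ends have no common child in $A$ has $|K_A[a,b]|=|B_{ba}|/\sigma_b^2\ge\beta/\kappa$. So the graph of pairs with weight $1$ satisfies Lemma 1.

As in the proof of Theorem 2, each step lowers every positive moral degree. All weights therefore vanish within $m$ steps, and then no cell contains an arrow. At that point (6) holds with $c_T=0$ and $\varepsilon=\beta/3$, and thresholding the estimated coefficients at $\beta/2$ recovers $D$.

(ii) Take the random model of Theorem 4(iii), with $\ell=1$ and with $\alpha/2$ in place of $\alpha$. Its in-degrees are at most $2$, so its clique number is at most $3$. An oracle strategy can simulate samples, so the bound $\alpha/2$ holds in the sample case as well.

For Gaussian models on a fixed DAG, the unfaithful parameters form a Lebesgue null set (Spirtes et al., 2000, Theorem 3.2). We can therefore replace each of the finitely many models by a faithful one with the same DAG, moving each of its $2^p$ interventional distributions by at most $\alpha/(2nm)$ in total variation. The strategy sees at most $nm$ samples. Coupling them one by one shows that its success probability changes by at most $\alpha/2$. ∎
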